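\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\providecommand{\C}{}
\renewcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathrm{F}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\rank}{\mathrm{rank}}

\title{An elementary proof of the residual bound for the\\
randomized truncated SVD solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the residual bound of Copp\'e, Huybrechs, Matthysen and Webb for the randomized truncated SVD solver, with the original constants. The bound concerns a complex matrix within Frobenius distance $\eps$ of rank $r$, which is sampled with $r+p$ real Gaussian vectors, $p\geq2$, the sample being truncated at $\eps$. We append one more column to the sample and use the fact that this column is indistinguishable from the others. This gives one moment inequality, from which both the expectation bound and the tail bound follow. Gaussian concentration and the theory of inverse Wishart matrices are not needed. The argument treats real and complex matrices alike, whereas the original one uses an independence property that can fail for complex matrices.
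\end{abstract}

\noindent{\small\textbf{AMS subject classifications.} Primary: 65F20, Secondary: 60B20, 68W20}

\section{Introduction}\label{s:intro}

Approximating a function in a frame leads to a least squares problem that is severely ill-conditioned, but that can be solved with a small residual after regularization \cite{AH}. The AZ algorithm of Copp\'e, Huybrechs, Matthysen and Webb \cite{AZ} reduces many such problems to a system $Ax=b$ in which $A$ lies within Frobenius distance $\eps$ of a matrix of small rank $r$. That system is solved by means of a truncated SVD of the sample $A\Omega$, where $\Omega$ is a real Gaussian matrix with $r+p$ columns. The main error estimate, \cite[Thm.~3.4]{AZ}, states for $p\geq2$ that the residual is at most $\|b-Av\|_2+\eps(1+\kappa)\|v\|_2$ for every $v$, with explicit bounds of order $\sqrt{r/p}$ on the mean and the tail of the random variable $\kappa$.

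The proof in \cite{AZ} adapts the method of Halko, Martinsson and Tropp \cite{HMT}, which remains the standard way to analyze the randomized SVD \cite[Sec.~4.4.1]{EKN}. One splits $\Omega$ into blocks $\Omega_1$ and $\Omega_2$ along the right singular vectors of $A$, bounds the error in terms of $\Omega_1^\dagger$ and $\Omega_2\Omega_1^\dagger$, and conditions on $\Omega_1$. The probabilistic work is done by two results quoted from \cite{HMT}. One rests on the concentration of Lipschitz functions of a Gaussian matrix, and the other on the moments of an inverse Wishart matrix. The second is quoted only for $p\geq4$. Moreover, the conditioning requires $\Omega_1$ and $\Omega_2$ to be independent, which may fail when $A$ is complex and $\Omega$ is real. The recent sharp bounds of Epperly and Webber \cite{EW} likewise assume that $\Omega$ is invariant under the unitary group of the field of $A$.

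We prove the theorem as stated, for complex $A$ and all $p\geq2$, by rotating $\Omega$ from the right instead of from the left. The error is tested on one additional Gaussian vector. The outcome of the test is controlled by the last column of a regularized inverse of the enlarged sample's Gram matrix, and by symmetry the last coordinate direction can be replaced by a random one. Everything then reduces to the Gaussian integral of a quadratic form and to the moments of a scalar $\chi$ variable. We use no result from \cite{AZ} or \cite{HMT}.

Several ingredients have precedents. Testing a spectral norm on a random vector goes back at least to Dixon \cite{Dixon}, and Sankar, Spielman and Teng used it to bound norms of random inverses \cite{SST}. The link between the residual of one column and the inverse Gram matrix underlies the leave-one-out error estimator of Epperly and Tropp \cite{ET}, and Lemma~\ref{lem:column} is a version of this link that allows for truncation. Rank-one updates are also used for a priori analysis of sketching in \cite{DLLM,DR}. Deducing the tail bound from a $p$th moment, with the constant $3$ supplied by Stirling's formula, follows \cite[App.~A]{HMT}.

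In \S\ref{s:solver} we recall the solver and establish its algebraic properties. The probabilistic analysis and the theorem are in \S\ref{s:bounds}. An example in \S\ref{s:example} shows why complex matrices need a new argument, and \S\ref{s:conclusion} discusses the scope of the proof.

\section{The randomized truncated SVD solver}\label{s:solver}

Let $A\in\C^{M\times N}$, $M\geq N$, have singular values $\sigma_1\geq\dots\geq\sigma_N$ and right singular vectors $v_1,\dots,v_N$. As in \cite{AZ}, the notation $\rank_\eps(A)=r$ means that $\|A-L\|_\FF\leq\eps$ for some $L$ of rank $r$. By the Eckart--Young theorem, this implies
\begin{equation}\label{eq:rank}
 \sum_{i>r}\sigma_i^2\leq\eps^2 .
\end{equation}

\begin{algorithm}[h]
\caption{Randomized truncated SVD solver \cite[Alg.~3.2]{AZ}}\label{alg:solver}
{\bf Input:} $A\in\C^{M\times N}$, $b\in\C^M$, $R\in\{1,\dots,N\}$, $\eps>0$\\
{\bf Output:} an approximate least squares solution $x\in\C^N$
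\begin{algorithmic}[1]
\State Draw $\Omega\in\R^{N\times R}$ with independent standard normal entries, and set $Y\gets A\Omega$
\State Form $Y_\eps$ from the SVD of $Y$ by setting all singular values below $\eps$ to zero
\State $x\gets\Omega Y_\eps^\dagger b$
\end{algorithmic}
\end{algorithm}

The matrix $Q=I-YY_\eps^\dagger$ is the orthogonal projection onto the span of the eigenvectors of $YY^*$ with eigenvalue less than $\eps^2$. For any $v\in\C^N$ we have $b-Ax=Qb=Q(b-Av)+QAv$, and therefore
\begin{equation}\label{eq:residual}
 \|b-Ax\|_2\leq\|b-Av\|_2+\eps\, t\,\|v\|_2,
 \qquad\text{where } t=\eps^{-1}\|QA\|_2 .
\end{equation}
It remains to estimate $t$. Replacing $(A,\eps)$ by $(A/\eps,1)$ changes neither $Q$ nor $t$, so \emph{we take $\eps=1$ in all the estimates of $t$ below}.

The next lemma is the only place where the truncation threshold enters.

\begin{lemma}[One more column]\label{lem:column}
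Let $a\in\C^M$, $B=[\,Y\ \ a\,]$ and $H=(I+\frac14B^*B)^{-1}$. Let $e_n$ be the last coordinate vector of $\C^n$, where $n=R+1$. Then
\[
 \|Qa\|_2\leq\tfrac54\,\|He_n\|_2^{-1}.
\]
\end{lemma}

\begin{proof}
Put $c=He_n$ and $z=Bc$, so that $c+\frac14B^*z=e_n$. Split $c$ into its first $R$ entries $c'$ and its last entry $\gamma>0$. The first $R$ rows of the equation read $c'=-\frac14Y^*z$. Hence
\[
 \gamma a=z-Yc'=(I+\tfrac14YY^*)z,
 \qquad\text{so}\qquad \gamma\|Qa\|_2\leq\tfrac54\|z\|_2 .
\]
The inner product of the same equation with $c$ gives $\gamma=\|c\|_2^2+\frac14\|z\|_2^2\geq\|c\|_2\|z\|_2$. Thus $\|z\|_2/\gamma\leq1/\|c\|_2$.
\end{proof}

\section{Residual bounds for numerically low-rank systems}\label{s:bounds}

We write $g$ for a real standard Gaussian vector whose dimension is clear from the context, and $\chi_k$ for the length of such a vector in $\R^k$. If $S$ is Hermitian and $I+S$ is positive definite, then
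\begin{equation}\label{eq:gauss}
 \E\ee^{-g^\TT Sg/2}=\det\big(I+\tfrac12(S+\bar S)\big)^{-1/2}\leq\det(I+S)^{-1/2}.
\end{equation}
The equality is the usual Gaussian integral, and the inequality is the concavity of $\log\det$.

The formula $\E\chi_k^q=2^{q/2}\Gamma(\frac{k+q}2)/\Gamma(\frac k2)$, valid for $q>-k$, shows that $\E\chi_k^{-q}=1/\E\chi_{k-q}^q$ for integers $0<q<k$. In particular, for integers $p\geq2$,
\begin{equation}\label{eq:chi}
 \E\chi_{p+1}^{-2}=\frac1{p-1},\qquad
 \E\chi_{p+1}^{-p}=\frac1{\E\chi_1^p}\leq\Big(\frac3{p+1}\Big)^{p/2}.
\end{equation}
For $p=2,3$ the last inequality follows from $\E\chi_1^2=1$ and $\E\chi_1^3=\sqrt{8/\pi}$. For $p\geq4$, Stirling's bound $\Gamma(y)\geq\sqrt{2\pi}\,y^{y-1/2}\ee^{-y}$ gives $(\E\chi_1^p)^2\geq2(p+1)^p\ee^{-p-1}$, and $(3/\ee)^p\geq\ee/2$.

\subsection{The enlarged sample}

In this subsection we assume \eqref{eq:rank} with $\eps=1$ and $r\geq1$, and we let $R=r+p$ with $p\geq2$. Append to $\Omega$ an independent standard Gaussian column $\omega$, and set
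\[
 G=[\,\Omega\ \ \omega\,]\in\R^{N\times n},\qquad B=AG,\qquad H=(I+\tfrac14B^*B)^{-1},\qquad n=r+p+1 .
\]
We first show that $B$ inherits the low numerical rank of $A$.

\begin{lemma}[Small eigenvalues]\label{lem:small}
Let $\mu$ be the average of the $p+1$ smallest eigenvalues $\mu_1,\dots,\mu_{p+1}$ of $B^*B$. Then $\E\ee^{p\mu/4}\leq(3/2)^p$.
\end{lemma}

\begin{proof}
For a fixed subspace $W\subset\C^N$ of dimension at most $r$, let $P_W$ be the orthogonal projection of $\C^n$ onto $(G^\TT W)^\perp$. Almost surely $G^\TT$ is injective on $W$, because a suitable minor is a nonzero polynomial in $G$. So $P_W$ has rank $n-\dim W$. For $V=\mathrm{span}(v_1,\dots,v_r)$ the rank is $p+1$, and eigenvalue interlacing gives
\[
 (p+1)\mu\leq\|BP_V\|_\FF^2=\sum_{i>r}\sigma_i^2\,\|P_VG^\TT v_i\|_2^2 .
\]
Put $\tau=p/(2p+2)$. By \eqref{eq:rank} and convexity of the exponential, it suffices to show for each $i>r$ that $\E\exp(\frac\tau2\|P_VG^\TT v_i\|_2^2)\leq(3/2)^p$.

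Choose a subspace $W\subset V$ of dimension $r-1$ that is orthogonal to $\bar v_i$. Since $W$ is also orthogonal to $v_i$, the real and imaginary parts of its elements are orthogonal to those of $v_i$. Hence $P_W$ is independent of $G^\TT v_i$. Given $P_W$, the variable $\|P_WG^\TT v_i\|_2^2$ is therefore distributed as $g^\TT\Pi g$, where $\Pi=P_W\otimes\bar v_iv_i^\TT$ is an orthogonal projection of rank $p+2$. As $P_V\preceq P_W$, inequality \eqref{eq:gauss} with $S=-\tau\Pi$ yields
\[
 \E\exp\big(\tfrac\tau2\|P_VG^\TT v_i\|_2^2\big)\leq(1-\tau)^{-(p+2)/2}
 =\Big(1+\frac p{p+2}\Big)^{(p+2)/2}\leq\Big(\frac32\Big)^p .
\]
The last step is Bernoulli's inequality $1+y/2\leq(3/2)^y$ with $y=2p/(p+2)\geq1$.
\end{proof}

\begin{proposition}[Moment bound]\label{prop:moments}
Let $C=15/8$. For every integer $q$ with $2\leq q\leq p$,
\[
 \E t^q\leq C^q\,(n-q)^{q/2}\;\E\chi_{p+1}^{-q}.
\]
\end{proposition}

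\begin{proof}
Let $m=n-q\geq2$. We bound $\E\|QA\omega\|_2^q$ from above and from below.

Let $g\in\R^n$ be independent of $G$, and let $\mathbb{E}_g$ denote expectation with $G$ fixed. Among the eigenvalues of $H$ are the numbers $(1+\mu_j/4)^{-1}\geq\ee^{-\mu_j/4}$. For $\xi>0$, inequality \eqref{eq:gauss} and the convexity of $y\mapsto\log(1+\xi\ee^{y})$ give
\[
 \mathbb{E}_g\,\ee^{-\xi\|Hg\|_2^2/2}
 \leq\prod_{j=1}^{p+1}\big(1+\xi\ee^{-\mu_j/2}\big)^{-1/2}
 \leq\big(1+\xi\ee^{-\mu/2}\big)^{-(p+1)/2}.
\]
The right side is exactly what the left side becomes when $\|Hg\|_2$ is replaced by $\ee^{-\mu/4}\chi_{p+1}$. Since $\int_0^\infty\xi^{q/2-1}\ee^{-\xi y^2/2}\,\mathrm{d}\xi$ is a constant multiple of $y^{-q}$, integration in $\xi$ gives $\mathbb{E}_g\|Hg\|_2^{-q}\leq\ee^{q\mu/4}\,\E\chi_{p+1}^{-q}$. By Lemma~\ref{lem:small} and $q\leq p$,
\[
 \E\|Hg\|_2^{-q}\leq(3/2)^q\,\E\chi_{p+1}^{-q}.
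\]
For a real orthogonal matrix $O$, the substitution $G\mapsto GO$ preserves the law of $G$ and turns $H$ into $O^\TT HO$. So $\|H\theta\|_2$ has the same law for all real unit vectors $\theta$, and
\[
 \E\|Hg\|_2^{-q}=\E\chi_n^{-q}\cdot\E\|He_n\|_2^{-q}=\E\|He_n\|_2^{-q}\big/\,\E\chi_m^q .
\]
Lemma~\ref{lem:column} with $a=A\omega$ now gives, as $\frac54\cdot\frac32=C$,
\begin{equation}\label{eq:upper}
 \E\|QA\omega\|_2^q\leq C^q\;\E\chi_{p+1}^{-q}\;\E\chi_m^q .
\end{equation}

For the lower bound, fix $\Omega$ and let $w$ be a leading right singular vector of $QA$, so that $\|QA\omega\|_2\geq t\,|w^*\omega|$. The matrix $\mathrm{Re}(ww^*)$ is positive semidefinite, with trace $1$ and rank at most $2$. Hence $|w^*\omega|^2$ is distributed as $\lambda g_1^2+(1-\lambda)g_2^2$ for some $\lambda\in[0,1]$. The average of this expression over the cyclic shifts of $g_1,\dots,g_m$ is $\chi_m^2/m$. As $y\mapsto y^{q/2}$ is convex, we conclude that
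\begin{equation}\label{eq:lower}
 \E\|QA\omega\|_2^q\geq m^{-q/2}\;\E t^q\;\E\chi_m^q .
\end{equation}
Compare \eqref{eq:upper} with \eqref{eq:lower} and cancel $\E\chi_m^q$.
\end{proof}

\subsection{Expectation and tail bounds}

The theorem follows from the cases $q=2$ and $q=p$ by scalar inequalities.

\begin{theorem}[{Residual bounds, \cite[Thm.~3.4]{AZ}}]\label{thm:main}
Let $A\in\C^{M\times N}$ satisfy $\rank_\eps(A)=r$, and let $x$ be the output of Algorithm~\ref{alg:solver} with $R=r+p$ and $p\geq2$. There is a random variable $\kappa\geq0$ such that
\[
 \|b-Ax\|_2\leq\inf_{v\in\C^N}\big\{\|b-Av\|_2+\eps(1+\kappa)\|v\|_2\big\}
\]
and, for all $s\geq1$ and $u\geq0$,
\[
 \E\kappa\leq2\sqrt{\frac r{p-1}},\qquad
 \PP\bigg\{\kappa>(2+u)\,s\,\sqrt{\frac{3r}{p+1}}\bigg\}\leq s^{-p}+\ee^{-u^2/2}.
\]
\end{theorem}

\begin{remark}
The proof shows that the term $\ee^{-u^2/2}$ can be dropped once $u\geq2/3$.
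\end{remark}

\begin{proof}
Take $\kappa=\max(t-1,0)$. The residual bound is then \eqref{eq:residual}. If $r=0$, then $t\leq1$ and $\kappa=0$, so assume that $r\geq1$. Write $\alpha=\sqrt{r/(p-1)}$ and $\beta=\sqrt{3r/(p+1)}$, and note that $\alpha\leq\beta$. Proposition~\ref{prop:moments} and \eqref{eq:chi} give
\begin{equation}\label{eq:two}
 \E t^2\leq C^2(1+\alpha^2),\qquad
 (\E t^p)^{2/p}\leq3C^2\,\frac{r+1}{p+1},\qquad\text{where } C^2<3.52 .
\end{equation}

\emph{Expectation.} Suppose that $2r\geq p-1$, and put $d=1+2\alpha\geq1+\sqrt2$. Then $\E t^2\leq d^2$ by \eqref{eq:two}, because $C^2\leq4$ and $C^2\leq1+4\alpha$. The quantity $t^2/(2d)+d/2-1$ is nonnegative and at least $t-1$, so it bounds $\kappa$. Hence $\E\kappa\leq d-1=2\alpha$.

Suppose instead that $2r<p-1$. Then
\[
 \frac{r+1}{p+1}\leq\frac{2r}{2r+(p-1)}\leq\frac\alpha{\sqrt2}.
\]
The first inequality rearranges to $(r-1)(p-1-2r)\geq0$, and the second is the arithmetic--geometric mean inequality. Since $\kappa\leq t^2/4$ and $\E t^2\leq(\E t^p)^{2/p}$, we obtain $\E\kappa\leq3C^2\alpha/(4\sqrt2)\leq2\alpha$.

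\emph{Tail.} By \eqref{eq:two} and $r+1\leq2r$, we have $(\E t^p)^{1/p}\leq\sqrt2\,C\beta\leq\frac83\beta$. If $u\geq2/3$, Markov's inequality for $t^p$ bounds the probability in question by $s^{-p}$. If $u<2/3$, then $u(2+u)\leq2$, and Markov's inequality for $\kappa$ bounds it by
\[
 \frac{\E\kappa}{(2+u)\beta}\leq\frac2{2+u}\leq1-\frac{u^2}2\leq\ee^{-u^2/2}.\qedhere
\]
\end{proof}

\section{A complex example}\label{s:example}

This section is not needed for the proof. With $A=U_1\Sigma_1V_1^*+U_2\Sigma_2V_2^*$ split after the $r$th singular value and $\Omega_j=V_j^*\Omega$, the argument in \cite{AZ} takes for $\kappa$ the variable
\[
 \kappa_0=\|\eps^{-1}\Sigma_2\Omega_2\Omega_1^\dagger\|_\FF+\|\Omega_1^\dagger\|_\FF .
\]
We show that $\kappa_0$ need not satisfy the expectation bound when $A$ is complex.

Let $r=1$ and $\eps=1$. Let the nonzero singular values of $A$ be $\sigma_1=2$ and $\sigma_2=1$, with $v_1=(e_1+\mathrm{i}e_2)/\sqrt2$ and $v_2=\bar v_1$. The entries $z_1,\dots,z_R$ of $\Omega_1$ are independent standard complex Gaussians, and the first row of $\Omega_2$ is $\bar\Omega_1$. Consequently
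\[
 \kappa_0=\frac{\big|\sum_jz_j^2\big|}{\sum_j|z_j|^2}+\Big(\sum_j|z_j|^2\Big)^{-1/2}.
\]
The real and imaginary parts of $z_j^2$ are uncorrelated, with mean $0$ and variance $1$. Let $p\to\infty$, keeping $N\geq R=p+1$. By the central limit theorem and the law of large numbers, $\sqrt{p-1}\,\kappa_0$ converges in law to $\chi_2+1$. Fatou's lemma gives
\[
 \liminf_{p\to\infty}\sqrt{p-1}\;\E\kappa_0\geq\sqrt{\pi/2}+1>2 .
\]
Thus the stated constants require a different choice of $\kappa$ for complex matrices. In our proof the dependence between $\Omega_1$ and $\Omega_2$ costs only one dimension, in the passage from $V$ to $W$ in Lemma~\ref{lem:small}.

\section{Concluding remarks}\label{s:conclusion}

We derived the residual bounds for the randomized truncated SVD solver from a comparison of two estimates for $\E\|QA\omega\|_2^q$. The same comparison gives more when $p$ is large. Let $r\geq1$ and $q=p$. Inequality \eqref{eq:lower} remains true with $2$ in place of $m$, while in \eqref{eq:upper} we have $\E\chi_m^p=1/\E\chi_n^{-p}\leq(n-2)^{p/2}$ by Jensen's inequality. Since $\E\chi_1^p\cdot\E\chi_2^p=p!\geq(p/\ee)^p$, the hypotheses of Theorem~\ref{thm:main} imply
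\[
 (\E t^p)^{1/p}\leq\frac{C\sqrt{2(r+p)}}{(p!)^{1/p}}\leq\frac{8\sqrt{r+p}}{p}.
\]
In particular, the factor $t$ in \eqref{eq:residual} has mean at most $10$ as soon as $p\geq\max(2,\sqrt r)$.

Lemma~\ref{lem:column} uses the fact that $Q$ is a spectral projection of $YY^*$. The projection produced by a pivoted QR factorization does not have this property in general, and we make no claim about the companion estimate \cite[Thm.~3.7]{AZ} for that solver.

\end{document}
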